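# MINIMAX RATES AND BAYESIAN INFERENCE FOR A SUBDIFFUSION EQUATION FROM ONE PARTICLE TRAJECTORY

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the recovery of the diffusion tensor in a subdiffusion equation of order $\theta\in(0,1)$ from the exact positions of one particle at times $0,1,\dots,N$. The particle is reflected in a smooth bounded domain of dimension $d\ge2$. The tensor equals the identity near the boundary and has known integer Sobolev smoothness $\alpha>4+3d/2$. We determine the minimax $L^2$ rate, including its logarithmic factors. It is $N^{-\theta\alpha/(2\alpha+2+d)}$ for $d\ge3$, with $N^\theta$ replaced by $N^\theta/\log N$ for $d=2$. For a scalar coefficient, $N^\theta$ is replaced by $N^\theta\log N$ and $N^\theta\log\log N$, respectively. These rates are attained without knowledge of $\theta$. For known $\theta$, and truths in the reproducing kernel Hilbert space of the prior, rescaled Gaussian priors attain them exactly in the scalar case and up to a small power of $\log N$ in the tensor case. Consequently, if $\theta>(2\alpha+2+d)/(2\alpha+4+d)$, the tensor is recovered polynomially faster from a subdiffusion than is possible from an ordinary diffusion.

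*2020 Mathematics Subject Classification.* 35R11, 35R30, 62G20, 62M05.

*Key words and phrases.* Subdiffusion, single particle tracking, Gaussian priors, minimax rate, stability estimate.

## 1. Introduction

In this paper, we ask whether the memory in a subdiffusion equation makes its coefficients harder to learn. Kow and Wang [KW25] proved posterior contraction for a potential in such an equation from noisy values of the solution. Their rates are slower than those for the corresponding local equations [GN20, Kek22]. In [KW25, Section 2.5] they attribute this to the limited regularity of fractional equations and regard the loss as inherent.

We examine this question in the experiment where the trapping described by the equation is seen directly: one particle is tracked at a fixed frame rate [MJCB14]. A potential would act as a killing rate and end the trajectory, so our unknown is the leading coefficient.

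Two effects compete. Because of trapping, the particle moves in only about $N^\theta$ of the first $N$ frames. On the other hand, the fundamental solution remains singular on the diagonal at positive times. A sizeable fraction of the moves are therefore very short, and they reveal the local anisotropy of the medium. We quantify both effects sharply. For a diffusion tensor, the limited smoothing removes one full degree of ill-posedness, and this outweighs the loss of data when $\theta$ is close enough to one.

**1.1. Mathematical setup.** Let $d\ge2$ and let $\mathcal O\subset\mathbb R^d$ be a bounded connected open set with smooth boundary. Fix a compact set $\mathcal K\subset\mathcal O$ with nonempty interior. For $0<\theta<1$, consider
$$
\begin{cases}
\partial_t^\theta(u-u_0)-\nabla\cdot(a\nabla u)=0&\text{in }(0,\infty)\times\mathcal O,\\
\partial_\nu u=0&\text{on }(0,\infty)\times\partial\mathcal O,
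\end{cases}\tag{1.1}
$$
where $\partial_t^\theta$ is the Riemann–Liouville derivative and $u_0$ is the initial value. The coefficient $a$ is positive definite and equals $I$ outside $\mathcal K$. It takes values in a space $\mathbb V$, which is either the space of symmetric matrices (the *tensor case*) or $\mathbb RI$ (the *scalar case*).

Let $A_a=-\nabla\cdot(a\nabla)$ with Neumann conditions, and let $B$ be the reflected diffusion generated by $-A_a$. The law of $B_0$ is arbitrary but does not depend on $a$. Let $S$ be an independent stable subordinator with $\mathbb Ee^{-\lambda S_s}=e^{-s\lambda^\theta}$, and put
$$
E_t=\inf\{s:S_s>t\},\qquad X_t=B_{E_t}.
$$
Then $u(t,x)=\mathbb E[u_0(X_t)\mid X_0=x]$ solves (1.1), see [BM01]. We wish to recover $a$ from $X^{(N)}=(X_0,X_1,\dots,X_N)$. The process $X$ is not Markov, and the clock $E$ is not observed. By $\theta=1$ we mean the ordinary diffusion $X=B$.

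**1.2. Notations.** Throughout, $\alpha>4+3d/2$ is an integer and $m$ is the even integer in $\{d+3,d+4\}$. Thus $m\ge6$ and $\alpha>m+d/2$. Let $H^\alpha_{\mathcal K}$ be the space of $\mathbb V$-valued functions in $H^\alpha(\mathbb R^d)$ supported in $\mathcal K$. For $M\ge2$, we use the classes of $\mathbb V$-valued coefficients
$$
\begin{aligned}
\mathcal F^\alpha_M&=\{a:\ a-I\in H^\alpha_{\mathcal K},\ \|a-I\|_{H^\alpha}\le M,\ a\ge M^{-1}I\},\\
\mathcal A_M&=\{a:\ a=I\text{ outside }\mathcal K,\ \|a\|_{C^m}\le M,\ a\ge M^{-1}I\}.
\end{aligned}
$$
By Sobolev embedding, each $\mathcal F^\alpha_M$ is contained in some $\mathcal A_{M'}$.

The constants $c,C$ and those implicit in $\lesssim,\gtrsim,\simeq$ may depend on $\mathcal O,\mathcal K,\theta,\alpha,M$ and the base prior. They never depend on the sample size, the frequency parameter $k$, or the particular coefficient. We write $\langle\zeta\rangle=(1+|\zeta|^2)^{1/2}$, $\hat h$ for the Fourier transform, and $\|\cdot\|_{\rm HS}$ for the Hilbert–Schmidt norm. We fix $\chi\in C_c^\infty(\mathcal O)$ with $\chi=1$ near $\mathcal K$.

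The rates involve the following functions.

| | $d=2$ | $d\ge3$ |
|---|---|---|
| $\gamma(t)$ | $\log(2+t)$ | $(1+t)^{d-2}$ |
| $\ell_{\rm t}(t)$ | $1/\log(2+t)$ | $1$ |
| $\ell_{\rm s}(t)$ | $\log\log(3+t)$ | $\log(2+t)$ |

For $k\ge2$,
$$
\ell_{\rm t}(k)\simeq\frac{k^{d-2}}{\gamma(k)},\qquad \ell_{\rm s}(k)\simeq\int_1^k\frac{t^{d-3}}{\gamma(t)}\,dt.\tag{1.2}
$$
We set $\ell=\ell_{\rm t}$ in the tensor case and $\ell=\ell_{\rm s}$ in the scalar case, and define
$$
\varepsilon_N=\big(N^\theta\ell(N)\big)^{-\alpha/(2\alpha+2+d)}.\tag{1.3}
$$
Note that $\ell(N^c)\simeq\ell(N)$ for each fixed $c>0$.

**Organization of the paper.** Section 2 describes the model and states the theorems. Section 3 analyzes the hidden clock, and Section 4 contains the forward and inverse estimates. The statistical theorems are proved in Section 5. Section 6 concludes.

## 2. Measurement model and theorems

**2.1. Heat kernels and their mixtures.** Let $p^a_s(x,y)$ be the kernel of $e^{-sA_a}$. It is continuous and symmetric, and integrates to one in each variable. Uniformly in $a\in\mathcal A_M$,
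$$
s^{-d/2}e^{-C_1|x-y|^2/s}\lesssim p_s^a(x,y)\lesssim s^{-d/2}e^{-c_1|x-y|^2/s},\qquad 0<s\le1,\tag{2.1}
$$
see [GSC11, Chapter 3]. It follows that $p_s^a\simeq1$ for $s\ge1$.

For a probability density $\rho$ on $(0,\infty)$, put
$$
q_a^\rho(x,y)=\int_0^\infty p_s^a(x,y)\rho(s)\,ds,\qquad \gamma_*(x,y)=\gamma(1/|x-y|).
$$
We will mostly consider densities satisfying
$$
\mathbf 1_{(0,1]}(s)\lesssim\rho(s)\lesssim e^{-s}.\tag{2.2}
$$
For these, (2.1) gives $q_a^\rho\simeq\gamma_*$. For kernels $q$ dominated by a multiple of $\gamma_*$, write
$$
\langle\Phi,q\rangle=\frac1{|\mathcal O|}\iint_{\mathcal O\times\mathcal O}\Phi\,q\,dx\,dy,\qquad \|q\|_*^2=\langle q/\gamma_*,q\rangle .
$$
Under (2.2), $\|q_a^\rho-q_b^\rho\|_*$ is comparable to the Hellinger distance between the probability densities $q_a^\rho/|\mathcal O|$ and $q_b^\rho/|\mathcal O|$.

**2.2. The statistical model.** Almost surely, $S$ jumps strictly over each positive integer [Ber96, Chapter III]. Let $0=\tau_0<\tau_1<\cdots$ be the successive times at which $\lfloor S\rfloor$ changes, and set
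$$
\sigma_j=\tau_j-\tau_{j-1},\quad T_j=\lfloor S_{\tau_j}\rfloor,\quad G_j=T_j-T_{j-1},\quad Y_j=B_{\tau_j}.
$$
Then $X_i=Y_j$ for $T_{j-1}<i\le T_j$, and $Y_j\ne Y_{j-1}$ almost surely. The number of recorded moves is
$$
K_N=\min\{j:T_j\ge N\}.
$$
Thus the data consist of $Y_0,\dots,Y_{K_N}$ and the pattern $\mathcal G=(K_N,G_1,\dots,G_{K_N-1})$. The law of $(\mathcal G,Y_0)$ does not depend on $a$, so the likelihood is
$$
L_N(a)=\mathbb E\Big[\prod_{j=1}^{K_N}p^a_{\sigma_j}(y_{j-1},y_j)\,\Big|\,\mathcal G\Big]\Big|_{y=Y}.
$$
It is positive, finite and jointly measurable. We denote the law of the whole process by $\mathbb P_a$ and that of $X^{(N)}$ by $\mathbb P_a^N$.

We use the matrix exponential as link function and write $a=e^F$. A prior $\Pi$ on $F$ gives the posterior
$$
d\Pi(F\mid X^{(N)})\propto L_N(e^F)\,d\Pi(F).
$$

**2.3. Main results.**

*2.3.1. Rescaled Gaussian priors.*

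**Assumption 2.1.** $\Pi'$ is a centered Gaussian Borel measure on the separable Banach space of $\mathbb V$-valued functions in the Besov space $B^m_{\infty,1}(\mathbb R^d)$ that are supported in $\mathcal K$. Its reproducing kernel Hilbert space $\mathcal H$ is continuously embedded in $H^\alpha_{\mathcal K}$.

For example, the coordinates of $F'\sim\Pi'$ may be independent Whittle–Matérn fields of regularity $\alpha-d/2$, multiplied by a smooth cut-off supported in $\mathcal K$. Then $\mathcal H$ contains every $\mathbb V$-valued $H^\alpha$ function supported where the cut-off equals one [GN20, Example 25].

In both the scalar and the tensor case, we use the prior
$$
\Pi_N=\text{law of }k_N^{-d/2}F',\qquad k_N=\big(N^\theta\ell_{\rm s}(N)\big)^{1/(2\alpha+2+d)}.\tag{2.3}
$$

**Theorem 2.2.** *Let $\theta\in(0,1)$ be known and let Assumption 2.1 hold. Put $\varepsilon_N'=\varepsilon_N$ in the scalar case and $\varepsilon_N'=\varepsilon_N(\log N)^{d/(4\alpha)}$ in the tensor case. Then, for every $M$ and with $a_0=e^{F_0}$,*
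$$
\lim_{L\to\infty}\limsup_{N\to\infty}\sup_{\|F_0\|_{\mathcal H}\le M}\mathbb E_{a_0}\Pi_N\big(\|e^F-a_0\|_{L^2(\mathcal O)}>L\varepsilon_N'\mid X^{(N)}\big)=0 .
$$

*2.3.2. The minimax rate.* The next two theorems show that (1.3) is the exact minimax rate in both cases.

**Theorem 2.3.** *For each $M\ge2$ there are estimators $\hat a_N=\hat a_N(X^{(N)})$, not depending on $\theta$, such that for every $\theta\in(0,1)$*
$$
\lim_{L\to\infty}\limsup_{N\to\infty}\sup_{a\in\mathcal F^\alpha_M}\mathbb P_a\big(\|\hat a_N-a\|_{L^2(\mathcal O)}>L\varepsilon_N\big)=0 .
$$

**Theorem 2.4.** *Let $\theta\in(0,1)$ and $M\ge2$. For every $\epsilon>0$ there is $c>0$ such that*
$$
\liminf_{N\to\infty}\ \inf_{\hat a_N}\sup_{a\in\mathcal F^\alpha_M}\mathbb P_a\big(\|\hat a_N-a\|_{L^2(\mathcal O)}>c\,\varepsilon_N\big)\ge1-\epsilon,
$$
*where the infimum is over all estimators, including those that use $\theta$. For $\theta=1$, in the tensor case, the same statement holds with $N^{-\alpha/(2\alpha+4+d)}$ in place of $\varepsilon_N$.*

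The statement for $\theta=1$ serves as a benchmark. Comparing exponents gives the following.

**Corollary 2.5.** *In the tensor case, suppose that*
$$
\frac{2\alpha+2+d}{2\alpha+4+d}<\theta<1 .
$$
*Then the rates in Theorems 2.2 and 2.3 are faster, by a positive power of $N$, than the rate over $\mathcal F^\alpha_M$ of any estimator based on the ordinary diffusion observed at times $0,\dots,N$.*

*2.3.3. A stability estimate.* The upper bounds rest on the following deterministic result.

**Theorem 2.6.** *Let $\rho$ satisfy (2.2). Then, for all $a,b\in\mathcal A_M$,*
$$
\int_{\mathbb R^d}\big|\widehat{a-b}(\zeta)\big|^2\,\frac{\ell(\langle\zeta\rangle)}{\langle\zeta\rangle^2}\,d\zeta\lesssim\|q_a^\rho-q_b^\rho\|_*^2,\tag{2.4}
$$
*with a constant depending also on those in (2.2). In particular, $\|a-b\|_{H^{-1}(\mathbb R^d)}\lesssim\|q_a^\rho-q_b^\rho\|_*$ when $d\ge3$.*

By Lemma 3.2 below, the density of $E_1=\sigma_1$ satisfies (2.2). For this choice, $q_a^\rho$ is the fundamental solution of (1.1) at time one.

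**2.4. Related results and remarks.** The contraction results for subdiffusion in [KW25, LZJ26] concern independent noisy values of a solution. Our experiment is different, and our theorems make no claim about theirs. We know of no earlier convergence rate for a spatially varying coefficient from one discretely observed trajectory of this process. For deterministic recovery of a diffusion coefficient in subdiffusion, see [HJZ26]. It is known that weak smoothing can help inversion, the backward problem being the standard example [JR15].

For ordinary diffusions observed at low frequency, Gobet, Hoffmann and Reiß [GHR04] found the minimax rates in dimension one, and Nickl and Söhl [NS17] proved Bayesian counterparts. Chorowski and Trabs [CT16] treated observed, independent and identically distributed sampling gaps in dimension one. They work with mixtures of transition operators, as we do, and their rates agree with those for deterministic gaps. For $d\ge2$ and scalar coefficients, Nickl [Nic24] proved posterior consistency, and Alberti, Barnes, Jambhale and Nickl [ABJN24] obtained the $L^1$ rate $N^{-(\alpha-1)/(2\alpha+2+d)}$. High-frequency data are studied in [HR22].

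Our proof of Theorem 2.6 starts from a divided-difference identity in two eigenbases, as in [Nic24, ABJN24]. Their Lipschitz estimates use finitely many eigenfunctions of one of the two operators. Here the divided differences decay only algebraically, so we can sum over the whole spectrum. This produces both the logarithmic factors and the gain for tensors. The rescaling of the prior comes from [MNP21, GN20], and the testing argument follows [GvdV17].

## 3. Structure of the sampled trajectory

Let $\nu(z)=\theta z^{-1-\theta}/\Gamma(1-\theta)$ be the Lévy density of $S$. Let $R_j=S_{\tau_j}-T_j$, so that $R_0=0$. We apply the strong Markov property and the compensation formula [Ber96]. Given the past and $R_{j-1}=y$, the triple $(\sigma_j,G_j,R_j)$ has density
$$
(s,g,y')\longmapsto\mathbb E\big[\nu(g+y'-y-S_s);\ y+S_s<1\big]\tag{3.1}
$$
on $(0,\infty)\times\{1,2,\dots\}\times(0,1)$.

We want to reveal enough of the clock to make the $\sigma_j$ independent, while keeping their laws spread out. The density (3.1) decreases in $y'$, so it is a mixture of uniform densities in that variable. Explicitly,
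$$
\nu(g+y'-x)=\int_{[y',1]}\frac{\mathfrak m(x,g;dv)}{v},\qquad \mathfrak m(x,g;dv)=v\,|\nu'(g+v-x)|\,dv+\nu(g+1-x)\,\delta_1(dv).
$$
We may therefore realize $R_j=V_jU_j$, where $V_0=0$ and $U_j$ is uniform on $(0,1)$ and independent of all variables generated before it. Integrating out the $U_j$, we find that $(\sigma_j,G_j,V_j)$ is a Markov chain. Its transition law depends only on $V_{j-1}=v$ and equals
$$
\mathbb E\big[\mathfrak m(vU+S_s,g;dv');\ vU+S_s<1\big]\,ds,\tag{3.2}
$$
with $U$ uniform and independent of $S$. Let $\mathcal C$ be the $\sigma$-field generated by all pairs $(G_j,V_j)$.

**Definition 3.1.** A probability density $\rho$ is *admissible* if $\rho(s)\lesssim e^{-s}$ and if $\rho\simeq\tilde\rho$ on $(0,1]$ for a nondecreasing function $\tilde\rho$ with $\tilde\rho(1/2)\simeq\tilde\rho(1)\simeq1$. The constants depend only on $\theta$.

**Lemma 3.2.**

(i) *Given $\mathcal C$, the $\sigma_j$ are independent and have admissible densities.*

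(ii) *Conditionally on $V_{j-1}=v$, and uniformly in $v$, we have $\Pr(G_j=g)\simeq g^{-1-\theta}$ and $\Pr(V_j=1)\gtrsim1$, and the density of $\sigma_j$ satisfies (2.2).*

(iii) *$\mathbb EK_N\lesssim N^\theta$ and $\Pr(K_N\le n)\lesssim nN^{-\theta}$.*

*Proof.* Let $\varphi_s$ be the density of $S_s$. The function $\varphi_1$ is bounded, continuous and positive on $(0,\infty)$, and $\varphi_1(z)\sim\nu(z)$ as $z\to\infty$ [Zol86]. By scaling, $\varphi_s(z)\lesssim sz^{-1-\theta}$ for all $z>0$, and the reverse bound holds for $z\ge s^{1/\theta}/8$.

Let $\varphi_{v,s}(x)=\mathbb E\varphi_s(x-vU)$ be the density of $vU+S_s$. We claim that
$$
\varphi_{v,s}(x)\simeq\min\{1,s(x-v)_+^{-\theta}\},\qquad \tfrac12\le x\le1,\quad 0<s\le1,\quad 0\le v\le1.\tag{3.3}
$$
If $v\le1/4$, both sides are comparable to $s$. If $v>1/4$, the left side is comparable to $\Pr(z_0<S_s<x)$, where $z_0=(x-v)_+$, and the upper bound follows by integration. For the lower bound, put $z_1=\max\{z_0,s^{1/\theta}/8\}$. The interval $(z_1,5z_1/4)$ lies in $(z_0,x)$ and has probability $\gtrsim sz_1^{-\theta}$. This proves (3.3). For $s\ge1$ and $x\le1$, we also have
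$$
\varphi_{v,s}(x)\le\|\varphi_1\|_\infty\Pr(S_{s-1}\le1)\lesssim e^{-s}.\tag{3.4}
$$

Fix $v$, $g$ and $v'>0$. As a function of $s$, (3.2) is proportional to
$$
J(s)=\int_0^1\kappa(x)\varphi_{v,s}(x)\,dx,\qquad\kappa(x)=(g+v'-x)^{-\beta},
$$
where $\beta=2+\theta$ for $v'<1$ and $\beta=1+\theta$ for $v'=1$. The function $\kappa$ is increasing and $\kappa(1/2)\le8\kappa(0)$. For $s\le1$, we have $\Pr(vU+S_s<1)\ge\Pr(U+S_1<1)>0$. Hence (3.3) gives
$$
J(s)\simeq\kappa(0)+\int_{1/2}^1\kappa(x)\min\{1,s(x-v)_+^{-\theta}\}\,dx,\qquad s\le1 .
$$
The right side is nondecreasing in $s$, and is comparable to $\int_0^1\kappa$ on $[1/2,1]$. By (3.4), $J(s)\lesssim e^{-s}\int_0^1\kappa$ for $s\ge1$. Thus $\int_0^\infty J\simeq\int_0^1\kappa$, and $J/\int J$ is admissible. Since (3.2) does not involve $\sigma_{j-1}$, this proves (i).

We have also shown that the conditional law of $(G_j,V_j)$ is comparable to $\int_0^1\mathfrak m(x,g;dv')\,dx$. For fixed $g$, this measure has mass
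$$
\int_0^1\!\!\int_0^1\nu(g+y-x)\,dy\,dx\simeq g^{-1-\theta},
$$
and it has a positive atom at $(g,v')=(1,1)$. For $s\le1$, the conditional density of $\sigma_j$ is at least $\Pr(U+S_1<1)\int_1^\infty\nu$. Its upper bound follows from (i). This proves (ii).

Finally, $K_N\le\min\{j:G_j\ge N\}$, and each event $\{G_j\ge N\}$ has conditional probability $\gtrsim N^{-\theta}$. Hence $\mathbb EK_N\lesssim N^\theta$. Markov's inequality gives
$$
\Pr(K_N\le n)=\Pr(T_n\ge N)\le N^{-1}\sum_{j\le n}\mathbb E\min\{G_j,N\}\lesssim nN^{-\theta}.\qquad\square
$$

Next we describe the stationary regime.

**Lemma 3.3.** *If $R_0$ is given the density $(1-\theta)y^{-\theta}$ on $(0,1)$, then $(\sigma_j,G_j,V_j,R_j)_{j\ge1}$ is stationary and $\Pr(G_j\ge2)=2^{1-\theta}-1$. The stationary density $\rho_\theta$ of $\sigma_j$ satisfies (2.2). For $\vartheta$ in a neighborhood of $\theta$,*
$$
|\rho_\vartheta(s)-\rho_\theta(s)|\lesssim|\vartheta-\theta|\,e^{-s}.\tag{3.5}
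$$

*Proof.* We have $\int_0^\infty\varphi_s(z)\,ds=z^{\theta-1}/\Gamma(\theta)$. The convolution of this function with $(1-\theta)y^{-\theta}$ is the constant $\Gamma(2-\theta)$. By (3.1), the pair $(G_1,R_1)$ therefore has density
$$
\Gamma(2-\theta)\int_0^1\nu(g+y'-x)\,dx=(1-\theta)\big[(g-1+y')^{-\theta}-(g+y')^{-\theta}\big].
$$
Summing over $g\ge1$ gives stationarity. Summing over $g\ge2$ and integrating gives $\Pr(G_j\ge2)$. The bounds (2.2) follow from Lemma 3.2(ii).

The probability $\Pr(\sigma_1>s)$ is the value at $t=1$ of $(1-\theta)\int_0^ty^{-\theta}\Pr(S_s<t-y)\,dy$. This function of $t$ has Laplace transform $\Gamma(2-\theta)z^{\theta-2}e^{-sz^\theta}$. Inverting and differentiating in $s$, with $\vartheta$ in place of $\theta$, gives
$$
\rho_\vartheta(s)=\frac{\Gamma(2-\vartheta)}{2\pi i}\int_{\mathcal L}e^{z-sz^\vartheta}z^{2\vartheta-2}\,dz .
$$
Here $\mathcal L$ consists of two rays with arguments $\pm\psi$, joined by a circular arc through the positive axis. Take $\psi$ slightly larger than $\pi/2$ and the radius large. Then $\operatorname{Re}z^\vartheta\ge2$ on $\mathcal L$ for all $\vartheta$ near $\theta$. Differentiation under the integral gives $|\partial_\vartheta\rho_\vartheta(s)|\lesssim(1+s)e^{-2s}$, which implies (3.5). $\square$

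From now on, $q_a=q_a^{\rho_\theta}$. Consider the Markov chain $Z_j=(Y_{j-1},Y_j,G_j,V_j)$. Start $R_0$ as in Lemma 3.3 and take $Y_0$ uniform and independent. Since every $p_s^a$ preserves the uniform law, $(Z_j)$ is then stationary. Denote its marginal law by $\pi_a$. Under $\pi_a$, the pair $(Y_{j-1},Y_j)$ has density $q_a/|\mathcal O|$.

We return to the actual initial law and put
$$
\mathbb M_n\Phi=\frac1n\sum_{j=n+1}^{2n}\Phi(Z_j).
$$
If $\Phi$ does not involve $V_j$, this average is observed on the event $\{K_N>2n\}$. We prove a Bernstein inequality for it by the usual perturbation argument, compare [Lez98].

**Lemma 3.4.** *Let $a\in\mathcal A_M$, $\|\Phi\|_\infty\lesssim1$ and $\pi_a(\Phi^2)\le\varsigma^2$. Then, for $x>0$,*
$$
\mathbb P_a\big(|\mathbb M_n\Phi-\pi_a\Phi|\ge x\big)\lesssim\exp\Big(-\frac{cnx^2}{\varsigma^2+x}\Big).
$$

*Proof.* By (2.1), $q_a^\rho\gtrsim1$ for admissible $\rho$. Lemma 3.2 thus gives
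$$
\mathbb P_a(Y_j\in dy,\ V_j=1\mid Y_{j-1},V_{j-1})\ge c\,dy.
$$
By Doeblin's theorem, the transition kernel $P$ of $Z$ satisfies $\sup_z\|P^j(z,\cdot)-\pi_a\|_{\rm TV}\lesssim e^{-cj}$. Starting the chain from $\pi_a$ therefore changes the probability in question by $O(e^{-cn})$. This is harmless, since we may assume $x\le2\|\Phi\|_\infty$. We may also assume $\pi_a\Phi=0$.

The operator $P^j-\pi_a$ has norm at most $2$ on $L^1(\pi_a)$ and norm $O(e^{-cj})$ on $L^\infty(\pi_a)$. By interpolation, there is a fixed $r$ such that $\|P^r-\pi_a\|_{L^2\to L^2}\le1/4$.

Let $|t|\,\|\Phi\|_\infty\le\log2$. Split $L^2(\pi_a)$ into the constants and their orthogonal complement. The blocks of the operator $P^re^{t\Phi}$ have norms bounded by the entries of
$$
\begin{pmatrix}1+t^2\varsigma^2&2|t|\varsigma\\2|t|\varsigma&1/2\end{pmatrix}.
$$
This matrix has norm at most $1+9t^2\varsigma^2$. Hence, in the stationary regime,
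$$
\mathbb E\exp\Big(t\sum_{i=1}^{n'}\Phi(Z_{ir})\Big)=\pi_a\big((P^re^{t\Phi})^{n'}1\big)\le e^{9n't^2\varsigma^2}.
$$
Hölder's inequality over the $r$ residue classes gives $\mathbb Ee^{tn\mathbb M_n\Phi}\le e^{9rnt^2\varsigma^2}$ for $|t|\le c$. Chernoff's bound completes the proof. $\square$

## 4. Estimates on forward and inverse problems

In this section, $a,b\in\mathcal A_M$, $h=a-b$ and $k\ge2$. We measure perturbations at frequency $k$ by
$$
[h]_k=\|h\|_\infty+k^3\sup\Big\{\Big|\int h:\phi\Big|:\ \|\phi\|_{W^{3,1}(\mathbb R^d)}\le1\Big\},
$$
where $\phi$ is matrix valued and the colon denotes the Frobenius product. For $\iota\in\{1,2\}$, put
$$
\omega_\iota(s)=\min\{1,(k\sqrt s)^{-\iota}\}.
$$

**Lemma 4.1.** *There is $c_0\in(0,C_1]$ such that, with $\iota=1$,*
$$
|p_s^a(x,y)-p_s^b(x,y)|\lesssim[h]_k\begin{cases}\omega_\iota(s)\,s^{-d/2}e^{-c_0|x-y|^2/s},&s\le1,\\ s\,k^{-\iota},&s\ge1.\end{cases}
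$$
*If $\nabla\cdot h=0$, the same bound holds with $\iota=2$.*

*Proof.* Let $s\le1$. Apply interior Schauder estimates [Kry96, Chapter 8] on parabolic cylinders of radius comparable to $\sqrt s$, and use (2.1). This gives
$$
|\nabla_z^jp_s^a(z,y)|\lesssim s^{-(d+j)/2}e^{-c_0|z-y|^2/s},\qquad z\in\operatorname{supp}\chi,\quad j\le5.\tag{4.1}
$$
By Duhamel's formula,
$$
p_s^a(x,y)-p_s^b(x,y)=-\int_0^s\mathcal I(u)\,du,\qquad\mathcal I(u)=\int\nabla_zp^a_{s-u}(x,z)\cdot h(z)\nabla_zp_u^b(z,y)\,dz .
$$
By symmetry it suffices to treat $u\le s/2$.

Insert $\chi$ in the integrand and bound the factor multiplying $h$ either in $L^1$ or in $W^{3,1}$. By (4.1), each additional derivative costs at most $Cu^{-1/2}$. Convolving the two Gaussians, we obtain
$$
|\mathcal I(u)|\lesssim[h]_k\,(su)^{-1/2}\min\{1,(k\sqrt u)^{-3}\}\,s^{-d/2}e^{-c_0|x-y|^2/s}.
$$
Integration in $u$ gives the factor $\omega_1(s)$.

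If $\nabla\cdot h=0$, an integration by parts gives $\mathcal I(u)=-\int p_u^b\;h:\nabla_z^2p^a_{s-u}\,dz$. The last bound then holds with $s^{-1}$ in place of $(su)^{-1/2}$, and integration gives $\omega_2(s)$.

For $s\ge1$, write $s=js'$ with $j=\lceil s\rceil$ and $s'\in[1/2,1]$. Expand $(e^{-s'A_a})^j-(e^{-s'A_b})^j$ as a telescoping sum. Composition with a symmetric Markov kernel, on either side, does not increase the supremum norm of a kernel. Each of the $j$ terms is therefore $O([h]_kk^{-\iota})$. $\square$

**Proposition 4.2.** *For every admissible $\rho$,*
$$
\sup_x\int_{\mathcal O}\frac{(q_a^\rho-q_b^\rho)^2}{q_b^\rho}(x,y)\,dy\lesssim[h]_k^2\,k^{-2}\ell_{\rm s}(k).\tag{4.2}
$$
*Moreover, the Kullback–Leibler divergence satisfies*
$$
\mathrm{KL}(\mathbb P_a^N,\mathbb P_b^N)\lesssim N^\theta[h]_k^2\,k^{-2}\ell_{\rm s}(k).\tag{4.3}
$$
*If $\nabla\cdot h=0$, both bounds hold with $\ell_{\rm t}$ in place of $\ell_{\rm s}$.*

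*Proof.* Put $r=|x-y|$, and let $\mu_r$ be the measure $s^{-d/2}e^{-c_0r^2/s}\,ds$ on $(0,1)$. Its mass is $\mu_r(1)\simeq\gamma(1/r)$. Lemma 4.1 gives
$$
|q_a^\rho-q_b^\rho|\lesssim[h]_k\big(\mu_r(\tilde\rho\,\omega_\iota)+k^{-\iota}\big)\lesssim[h]_k\,\mu_r(\tilde\rho\,\omega_\iota),
$$
where the last step uses the contribution of $s\in[1/2,1]$.

To bound $q_b^\rho$ from below, use (2.1), substitute $s=(C_1/c_0)s'$, and recall that $\tilde\rho$ is nondecreasing. This gives $q_b^\rho\gtrsim\int_0^{c_0/C_1}\tilde\rho\,d\mu_r$. Since also $q_b^\rho\gtrsim1$, we get $q_b^\rho\gtrsim\mu_r(\tilde\rho)$.

The functions $\tilde\rho$ and $\omega_\iota$ are monotone in opposite directions. Chebyshev's integral inequality yields $\mu_r(\tilde\rho\,\omega_\iota)/\mu_r(\tilde\rho)\le\mu_r(\omega_\iota)/\mu_r(1)$. As $\tilde\rho\lesssim1$, it follows that
$$
\frac{(q_a^\rho-q_b^\rho)^2}{q_b^\rho}\lesssim[h]_k^2\,\frac{\mu_r(\omega_\iota)^2}{\gamma(1/r)} .
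$$
Direct integration shows that
$$
\mu_r(\omega_\iota)\lesssim\begin{cases}k^{d-2}\gamma(1/(kr)),&r\le1/k,\\ k^{-\iota}r^{2-d-\iota},&r\ge1/k.\end{cases}
$$
We now integrate $\mu_r(\omega_\iota)^2/\gamma(1/r)$ against $r^{d-1}dr$.

The range $r\le1/k$ contributes $O(k^{-2}\ell_{\rm t}(k))$. Indeed, for $d\ge3$ the integrand is $O(r)$, and for $d=2$ we use $\gamma(1/r)\ge\gamma(k)$. With $t=1/r$, the remaining range contributes at most a constant times
$$
k^{-2\iota}\int_{\{1/\operatorname{diam}\mathcal O\le t\le k\}}\frac{t^{d+2\iota-5}}{\gamma(t)}\,dt .
$$
By (1.2), this is $O(k^{-2}\ell_{\rm s}(k))$ for $\iota=1$ and $O(k^{-2}\ell_{\rm t}(k))$ for $\iota=2$. This proves (4.2) and its refinement.

Revealing $\mathcal C$ can only increase the Kullback–Leibler divergence. The law of the clock does not depend on the coefficient, and $K_N$ is $\mathcal C$-measurable. Given $\mathcal C$, Lemma 3.2(i) shows that $(Y_j)$ is a Markov chain with transition densities $q_a^{\rho_j}$, where each $\rho_j$ is admissible. The chain rule and the inequality $\mathrm{KL}\le\chi^2$ bound the divergence by $C\,\mathbb EK_N$ times the right side of (4.2). Lemma 3.2(iii) now gives (4.3). $\square$

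We turn to the inverse problem. Write $\Lambda_a=(1+A_a)^{1/2}$ and $\Lambda=\Lambda_I$. We first need an inequality of Hardy type.

**Lemma 4.3.** *For $u$ in the domain of $\gamma(\Lambda)^{1/2}$,*
$$
\sup_x\int_{\mathcal O}u(y)^2\gamma_*(x,y)\,dy\lesssim\|\gamma(\Lambda)^{1/2}u\|_{L^2}^2 .
$$

*Proof.* Write $u=\sum_{i\ge0}u_i$ with $u_i=\mathbf 1_{[2^i,2^{i+1})}(\Lambda)u$. The bound (2.1) at $s=4^{-i}$ gives
$$
\|u_i\|_\infty\lesssim2^{id/2}\|u_i\|_{L^2}.\tag{4.4}
$$
By the Cauchy–Schwarz inequality,
$$
\int_{|x-y|\le2^{-j}}u^2\,dy\lesssim\sum_{i<j}2^{(i-j)(d-1)}\|u_i\|_{L^2}^2+\sum_{i\ge j}\|u_i\|_{L^2}^2 .
$$
Moreover, $\gamma(1/r)\lesssim1+\sum_{j\ge0}2^{j(d-2)}\mathbf 1\{r\le2^{-j}\}$. After summing in $j$, the coefficient of $\|u_i\|_{L^2}^2$ is at most a constant times $\sum_{j\le i}2^{j(d-2)}\simeq\gamma(2^i)$. $\square$

We say that $w:[1,\infty)\to(0,\infty)$ has *order* $\beta$ if
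$$
w(t)/w(t')\lesssim\max\{t/t',t'/t\}^\beta\qquad\text{for all }t,t'\ge1.
$$
The next result reduces the nonlinear problem to an explicit quadratic form in $h$.

**Proposition 4.4.** *Let $\rho$ satisfy (2.2), and let $Q_a$ be the operator with kernel $q_a^\rho$. If $w_1,w_2$ are bounded and have order $d$, then*
$$
\|w_1(\Lambda)(Q_a-Q_b)w_2(\Lambda)\|_{\rm HS}^2\simeq\iint\big|(\eta+\zeta)\cdot\hat h(\zeta)\eta\big|^2\,\frac{w_1(\langle\eta+\zeta\rangle)^2\,w_2(\langle\eta\rangle)^2}{\langle\eta+\zeta\rangle^4\langle\eta\rangle^4}\,d\eta\,d\zeta.\tag{4.5}
$$

*Proof.* **Step 1: Comparison of scales.** Let $L_1,L_2\ge1$ be self-adjoint operators, and let $T$ satisfy $\|L_2^{\pm m}TL_1^{\mp m}\|\lesssim1$. The block of $T$ between the $j$th dyadic spectral subspace of $L_1$ and the $i$th one of $L_2$ has norm $O(2^{-m|i-j|})$. By Schur's test,
$$
\|w(L_2)\,T\,w(L_1)^{-1}\|\lesssim1\qquad\text{for every $w$ of order }d+2<m.\tag{4.6}
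$$
Since $a=I$ near $\partial\mathcal O$, elliptic regularity identifies the domain of $\Lambda_a^m$ with
$$
\{u\in H^m(\mathcal O):\ \partial_\nu\Delta^ju=0\text{ on }\partial\mathcal O,\ 0\le j<m/2\}.
$$
The norms are equivalent uniformly over $\mathcal A_M$. Thus (4.6) applies, in either direction, to the identity between $\Lambda_a$ and $\Lambda$. It also applies, in either direction, to multiplication by $\chi$ between $\Lambda_a$ on $\mathcal O$ and $\langle D\rangle=(1-\Delta)^{1/2}$ on $\mathbb R^d$. In each case the hypothesis for $-m$ follows by taking adjoints. In particular, the left side of (4.5) is comparable to
$$
\|w_1(\Lambda_a)(Q_a-Q_b)w_2(\Lambda_b)\|_{\rm HS}^2.\tag{4.7}
$$

**Step 2: Divided differences.** Let $(\lambda_i,e_i)$ and $(\lambda_j',e_j')$ be orthonormal eigenpairs of $A_a$ and $A_b$. Put $\phi(\lambda)=\int_0^\infty e^{-\lambda s}\rho(s)\,ds$. Then
$$
\phi(\lambda)-\phi(\lambda')=-(\lambda-\lambda')\,\mathcal D(\lambda,\lambda'),\qquad\mathcal D(\lambda,\lambda')=\int_0^\infty\!\!\int_0^\infty\rho(s+s')e^{-\lambda s-\lambda's'}\,ds\,ds'.
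$$
By (2.2), $\mathcal D(\lambda,\lambda')\simeq(1+\lambda)^{-1}(1+\lambda')^{-1}$ for all $\lambda,\lambda'\ge0$. Since $(\lambda_i-\lambda_j')(e_i,e_j')_{L^2}=\int\nabla e_i\cdot h\nabla e_j'$, we get
$$
\big(e_i,(Q_a-Q_b)e_j'\big)_{L^2}=-\mathcal D(\lambda_i,\lambda_j')\int\nabla e_i\cdot h\nabla e_j' .
$$
Hence (4.7) is comparable to $\|\tilde w_1(\Lambda_a)H\tilde w_2(\Lambda_b)\|_{\rm HS}^2$, where $H=-\nabla\cdot(h\nabla)$ and $\tilde w_i(t)=t^{-2}w_i(t)$.

**Step 3: Passage to $\mathbb R^d$.** We have $H=\chi H\chi$, both on $\mathcal O$ and on $\mathbb R^d$. The functions $\tilde w_i^{\pm1}$ have order $d+2$. By (4.6) and the ideal property of the Hilbert–Schmidt norm, the last expression is comparable to $\|\tilde w_1(\langle D\rangle)H\tilde w_2(\langle D\rangle)\|_{\rm HS}^2$. In Fourier variables, the kernel of $H$ is a constant multiple of $\xi\cdot\hat h(\xi-\eta)\eta$. Setting $\xi=\eta+\zeta$ gives (4.5). $\square$

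To use (4.5), let $\mathsf H$ be a complex symmetric matrix. The function $\eta\cdot\mathsf H\eta$ is even in $\eta$, while $\zeta\cdot\mathsf H\eta$ is odd. They are therefore orthogonal on spheres, and
$$
\operatorname*{mean}_{|\eta|=t}\big|(\eta+\zeta)\cdot\mathsf H\eta\big|^2\simeq t^4|\mathsf H|^2+t^2|\mathsf H\zeta|^2.\tag{4.8}
$$
With $\mathsf H=\hat h(\zeta)$, the second term sees only the divergence of $h$. The first sees all of $h$, but reaches full strength only for $t\gtrsim|\zeta|$. Subdiffusion damps these frequencies only algebraically, which explains the gain for tensors.

*Proof of Theorem 2.6.* Let $(t_j,e_j)$ be orthonormal eigenpairs of $\Lambda$. Lemma 4.3 and duality give, for each $x$,
$$
\sum_j\frac{|(Q_a-Q_b)e_j(x)|^2}{\gamma(t_j)}\lesssim\int_{\mathcal O}\frac{(q_a^\rho-q_b^\rho)^2}{\gamma_*}(x,y)\,dy .
$$
Integrating in $x$, we find
$$
\|(Q_a-Q_b)\gamma(\Lambda)^{-1/2}\|_{\rm HS}\lesssim\|q_a^\rho-q_b^\rho\|_*.
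$$
Apply (4.5) with $w_1=1$ and $w_2=\gamma^{-1/2}$. For $|\eta|\le2\langle\zeta\rangle$ we have $\langle\eta+\zeta\rangle\lesssim\langle\zeta\rangle$. By (4.8) and (1.2), the $\eta$-integral in (4.5) is at least a constant times
$$
\frac1{\langle\zeta\rangle^4}\int_1^{2\langle\zeta\rangle}\frac{t^{d-1}|\hat h(\zeta)|^2+t^{d-3}|\hat h(\zeta)\zeta|^2}{\gamma(t)}\,dt\gtrsim\frac{\ell_{\rm t}(\langle\zeta\rangle)}{\langle\zeta\rangle^2}|\hat h(\zeta)|^2+\frac{\ell_{\rm s}(\langle\zeta\rangle)}{\langle\zeta\rangle^4}|\hat h(\zeta)\zeta|^2 .
$$
The first term proves the tensor case. In the scalar case, $|\hat h(\zeta)\zeta|\simeq|\zeta||\hat h(\zeta)|$. We then use the second term for $|\zeta|\ge1$ and the first for $|\zeta|\le1$. $\square$

For tensors, (2.4) and (4.2) differ by a logarithmic factor. We remove it by passing to a norm localized at frequency $k$.

**Proposition 4.5.** *For each $k\ge2$ there is a linear map $\mathsf T$ on kernels, not depending on $\theta$, such that $\langle\mathsf Tq,q'\rangle$ is a symmetric nonnegative form. With $\|q\|_\sharp^2=\langle\mathsf Tq,q\rangle$, it has the following properties.*

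(a) *$\|\mathsf Tq_a^\rho\|_\infty\lesssim1$ whenever $0\le\rho(s)\lesssim e^{-s}$.*

(b) *$\langle(\mathsf Tq)^2,\gamma_*\rangle\lesssim\|q\|_\sharp^2\lesssim\|q\|_*^2$.*

(c) *We have*
$$
\|\hat h\|_{L^2(|\zeta|\le k)}\lesssim\frac{k}{\ell(k)^{1/2}}\,\|q_a-q_b\|_\sharp\lesssim[h]_k .
$$

*Proof.* In the scalar case take $\mathsf Tq=q/\gamma_*$, so that $\|\cdot\|_\sharp=\|\cdot\|_*$. Then (a) and (b) are immediate, and (c) follows from (2.4) and (4.2).

In the tensor case, put
$$
w(t)=\min\{t/k,(k/t)^d\},\qquad W=w(\Lambda).
$$
The function $w$ is at most one and has order $d$, uniformly in $k$. If $Q$ has kernel $q$, let $\mathsf Tq$ be the kernel of $\gamma(k)^{-1}W^2QW^2$. By (4.4), this kernel is continuous and $\|W\|_{L^2\to L^\infty}^2\lesssim k^d$. Also,
$$
\langle\mathsf Tq,q'\rangle=\frac{(WQW,WQ'W)_{\rm HS}}{|\mathcal O|\,\gamma(k)} .
$$

For (a), we have $0\le Q_a\lesssim\Lambda_a^{-2}\lesssim\Lambda^{-2}$ as quadratic forms. Thus $\|WQ_aW\|\lesssim k^{-2}$, and $\|\mathsf Tq_a^\rho\|_\infty\lesssim k^{d-2}/\gamma(k)\lesssim1$.

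For (b), Lemma 4.3 and the bound $w^2\gamma\lesssim\gamma(k)$ give
$$
\langle(\mathsf Tq)^2,\gamma_*\rangle\lesssim\gamma(k)^{-2}\|W^2QW^2\gamma(\Lambda)^{1/2}\|_{\rm HS}^2\lesssim\|q\|_\sharp^2 .
$$
The Cauchy–Schwarz inequality then gives $\|q\|_\sharp^2=\langle\mathsf Tq,q\rangle\lesssim\|q\|_\sharp\|q\|_*$.

For (c), apply (4.5) with $w_1=w_2=w$. We have $w(t)/t\le1/k$ and $\int w(\langle\eta\rangle)^2\langle\eta\rangle^{-2}d\eta\lesssim k^{d-2}$. So the $\eta$-integral is $\lesssim k^{d-4}|\hat h(\zeta)|^2$ for every $\zeta$. For $|\zeta|\le k$, the reverse bound follows from (4.8) on the annulus $2k\le|\eta|\le3k$. It remains to note that $k^{d-4}/\gamma(k)\simeq k^{-2}\ell_{\rm t}(k)$ and $\|h\|_{L^2}\lesssim[h]_k$. $\square$

## 5. Proof of theorems

We begin with two tools. Let $q$ be a difference of two kernels as in Proposition 4.5(a), and put $\Phi=\mathsf Tq$. Lemma 3.4 and Proposition 4.5(a),(b) give, for $a\in\mathcal A_M$,
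$$
\mathbb P_a\big(|\mathbb M_n\Phi-\langle\Phi,q_a\rangle|\ge x/4\big)\lesssim e^{-cnx}\qquad\text{if }x\ge\|q\|_\sharp^2.\tag{5.1}
$$
In both the scalar and the tensor case, the same bound holds for $\Phi=q/\gamma_*$ and $x\ge\|q\|_*^2$.

Next, define
$$
\|F\|_{(k)}=\max_{r\in\{-3,0,m\}}k^{-r}\|F\|_{B^r_{\infty,1}(\mathbb R^d)} .
$$
The embeddings $B^m_{\infty,1}\subset C^m$, $B^0_{\infty,1}\subset L^\infty$ and $W^{3,1}\subset B^3_{1,\infty}$ show that
$$
[F]_k+k^{-m}\|F\|_{C^m}\lesssim\|F\|_{(k)}.\tag{5.2}
$$

**Lemma 5.1.** *Every bounded subset of $H^\alpha_{\mathcal K}$ is covered by $e^{Ck^d}$ sets of $\|\cdot\|_{(k)}$-diameter at most $k^{-\alpha}$. Under Assumption 2.1, for $k=k_N$ and large $N$, the set $\mathcal B=\{F:\|F\|_{(k)}\le k^{-\alpha}\}$ satisfies $\Pi_N(\mathcal B)\ge e^{-Ck^d}$.*

*Proof.* Fix $r\in\{-3,0,m\}$. Since $\alpha-r>d/2$, a bounded subset of $H^\alpha_{\mathcal K}$ has $\epsilon$-entropy $O(\epsilon^{-d/(\alpha-r)})$ in $B^r_{\infty,1}$ [ET96, Section 3.3]. Take $\epsilon=k^{r-\alpha}/2$ and intersect the three coverings. This proves the first assertion.

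We next use [LL99, Theorem 1.2]. If the unit ball of the reproducing kernel Hilbert space has $\epsilon$-entropy $O(\epsilon^{-\beta})$ with $0<\beta<2$, then the centered ball of radius $\epsilon$ has Gaussian measure at least $\exp(-C\epsilon^{-2\beta/(2-\beta)})$ for small $\epsilon$. With $\beta=d/(\alpha-r)$, we get
$$
\Pi_N\big(\|F\|_{B^r_{\infty,1}}\le k^{r-\alpha}\big)=\Pi'\big(\|F'\|_{B^r_{\infty,1}}\le k^{-(\alpha-r-d/2)}\big)\ge e^{-Ck^d}.
$$
By the Gaussian correlation inequality [Roy14], the intersection of these three symmetric convex sets has measure at least the product of their measures. $\square$

*Proof of Theorem 2.2.* Put $k=k_N$ and $\delta=k^{-\alpha-1}\ell_{\rm s}(k)^{1/2}$, so that $N^\theta\delta^2\simeq k^d$. Fix $\epsilon>0$. All estimates below are uniform for $\|F_0\|_{\mathcal H}\le M$.

On bounded subsets of $C^m$, the identity $e^F-e^{\tilde F}=\int_0^1e^{tF}(F-\tilde F)e^{(1-t)\tilde F}dt$ gives
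$$
[e^F-e^{\tilde F}]_k\lesssim[F-\tilde F]_k.\tag{5.3}
$$

**Step 1: The normalizing constant.** The squared Cameron–Martin norm of $F_0$ for $\Pi_N$ is $k^d\|F_0\|_{\mathcal H}^2$. By the Cameron–Martin inequality and Lemma 5.1,
$$
\Pi_N(F_0+\mathcal B)\ge e^{-k^d\|F_0\|_{\mathcal H}^2/2}\,\Pi_N(\mathcal B)\ge e^{-Ck^d}.
$$
For $F\in F_0+\mathcal B$ and $a=e^F$, the estimates (4.3), (5.2) and (5.3) give
$$
\mathbb E_{a_0}\log_+\frac{L_N(a_0)}{L_N(a)}\le\mathrm{KL}(\mathbb P_{a_0}^N,\mathbb P_a^N)+1\lesssim k^d .
$$
Apply Jensen's inequality to the prior conditioned on $F_0+\mathcal B$, and then Markov's inequality. For a large enough constant $D$, we obtain
$$
\int\frac{L_N(e^F)}{L_N(a_0)}\,d\Pi_N(F)\ge e^{-Dk^d}\tag{5.4}
$$
with $\mathbb P_{a_0}$-probability at least $1-\epsilon$.

**Step 2: The sieve.** Let $\mathcal S=\mathcal B+\{F:\|F\|_{\mathcal H}\le M'\}$. Borell's inequality [GN21, Theorem 2.6.12] states that
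$$
\Pi_N(\mathcal S)\ge\mathcal N\big(\mathcal N^{-1}(\Pi_N(\mathcal B))+M'k^{d/2}\big),
$$
where $\mathcal N$ is the standard normal distribution function. Choose $M'$ so large that $\Pi_N(\mathcal S^c)\le e^{-(D+1)k^d}$.

By (5.2), $\mathcal S$ is bounded in $C^m$, so its image under the link function lies in a fixed $\mathcal A_{M''}$. By Lemma 5.1, (5.3) and (4.2), we can cover $\mathcal S$ by $e^{Ck^d}$ cells, on each of which $q_{e^F}$ varies by at most $C\delta$ in $\|\cdot\|_*$.

**Step 3: Tests.** Let $n=\lfloor\epsilon_1N^\theta\rfloor$. By Lemma 3.2(iii), we can fix $\epsilon_1>0$ so that $\Pr(K_N\le2n)\le\epsilon$. Put
$$
\mathcal U=\{F\in\mathcal S:\ \|q_{e^F}-q_{a_0}\|_*>L'\delta\}.
$$
From each cell that meets $\mathcal U$, choose a point of the intersection, and call the corresponding coefficient $a_i$. Set
$$
d_i=\|q_{a_i}-q_{a_0}\|_*,\qquad\Phi_i=(q_{a_i}-q_{a_0})/\gamma_*.
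$$
Let $\psi_N$ be the indicator of the event that $\mathbb M_n\Phi_i-\langle\Phi_i,q_{a_0}\rangle>d_i^2/2$ for some $i$.

If $a=e^F$ with $F$ in the $i$th cell and $L'$ is large, then
$$
\langle\Phi_i,q_a-q_{a_0}\rangle\ge d_i^2-C\delta d_i\ge\tfrac34d_i^2 .
$$
We have $nd_i^2\gtrsim\epsilon_1L'^2k^d$. For large $L'$, (5.1) and a union bound therefore give
$$
\mathbb E_{a_0}\psi_N\to0,\qquad\sup_{F\in\mathcal U}\mathbb E_{e^F}(1-\psi_N)\lesssim e^{-(D+1)k^d}.
$$
The variable $(1-\psi_N)\mathbf 1\{K_N>2n\}$ is a function of the data. By (5.4) and Fubini's theorem,
$$
\mathbb E_{a_0}\Pi_N(\mathcal U\cup\mathcal S^c\mid X^{(N)})\le2\epsilon+\mathbb E_{a_0}\psi_N+e^{Dk^d}\Big(\Pi_N(\mathcal S^c)+\sup_{F\in\mathcal U}\mathbb E_{e^F}(1-\psi_N)\Big).
$$
The right side is $2\epsilon+o(1)$.

**Step 4: Inversion.** Let $F\in\mathcal S\setminus\mathcal U$ and $h=e^F-a_0$. Write $F=F_1+F_2$ with $\|F_1\|_{\mathcal H}\le M'$ and $F_2\in\mathcal B$. Since $H^\alpha$ is an algebra, $\|e^{F_1}-a_0\|_{H^\alpha}\lesssim1$. By (5.3), $\|e^F-e^{F_1}\|_{L^2}\lesssim k^{-\alpha}$.

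Let $2\le k'\le k$. The last two bounds control the frequencies of $h$ above $k'$, and Theorem 2.6 controls those below. Hence
$$
\|h\|_{L^2}\lesssim k'\ell(k')^{-1/2}L'\delta+k'^{-\alpha}.
$$
Take $k'=k\,(\ell(k)/\ell_{\rm s}(k))^{1/(2\alpha+2)}$. Then $\ell(k')\simeq\ell(k)$, and
$$
\|h\|_{L^2}\lesssim L'k'^{-\alpha}\simeq L'\varepsilon_N\Big(\frac{\ell_{\rm s}(N)}{\ell(N)}\Big)^{\frac{\alpha d}{(2\alpha+2)(2\alpha+2+d)}}.
$$
The ratio in parentheses equals one in the scalar case and is $O(\log N\log\log N)$ in the tensor case. Its exponent is strictly less than $d/(4\alpha)$. Thus $\|h\|_{L^2}\lesssim L'\varepsilon_N'$. Since $\epsilon$ was arbitrary, the theorem follows. $\square$

*Proof of Theorem 2.3.* We first construct an estimator $\tilde a_n$ from $2n$ completed moves, where $n$ is large and deterministic. Put
$$
k=(n\ell(n))^{1/(2\alpha+2+d)},\qquad\delta=k^{-\alpha-1}\ell(k)^{1/2},
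$$
so that $n\delta^2\simeq k^d$. By Lemma 5.1 and (5.2), there is a $Ck^{-\alpha}$-net $\mathcal F_n\subset\mathcal F^\alpha_M$ for $[\cdot]_k$ with at most $e^{Ck^d}$ elements.

Let $\hat\theta$ be a point of the grid $\{1/n,\dots,1-1/n\}$ closest to
$$
1-\log_2\big(1+\mathbb M_n\mathbf 1\{G\ge2\}\big).
$$
Write $q_{b,\vartheta}=q_b^{\rho_\vartheta}$. With $\mathsf T$ from Proposition 4.5, let $\tilde a_n$ minimize $\mathcal J(q_{b,\hat\theta})$ over $b\in\mathcal F_n$, where
$$
\mathcal J(q)=\|q\|_\sharp^2-2\,\mathbb M_n(\mathsf Tq).
$$
This construction does not use $\theta$.

Let $a\in\mathcal F^\alpha_M$ be the true coefficient. Since $n\delta^2\to\infty$, Lemmas 3.3 and 3.4 show that $|\hat\theta-\theta|\le\delta$ with probability tending to one. For $|\vartheta-\theta|\le\delta$, the bound (3.5) and Proposition 4.5(b) give
$$
\rho_\vartheta(s)\lesssim e^{-s},\qquad\|q_{b,\vartheta}-q_b\|_\sharp\lesssim\delta.\tag{5.5}
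$$

Consider the kernels $q=q_{b,\vartheta}$, where $b\in\mathcal F_n$ and $\vartheta$ is a grid point within $\delta$ of $\theta$. There are at most $ne^{Ck^d}$ of them. With $\Phi=\mathsf T(q-q_a)$, we have
$$
\mathcal J(q)-\mathcal J(q_a)=\|q-q_a\|_\sharp^2-2\big(\mathbb M_n\Phi-\langle\Phi,q_a\rangle\big).
$$
Apply (5.1) with $x=\|q-q_a\|_\sharp^2+L'\delta^2$, where $L'$ is a large constant. With probability tending to one, uniformly in $a$, all these kernels satisfy
$$
\tfrac12\|q-q_a\|_\sharp^2-\tfrac12L'\delta^2\le\mathcal J(q)-\mathcal J(q_a)\le\tfrac32\|q-q_a\|_\sharp^2+\tfrac12L'\delta^2 .
$$
By Proposition 4.5(c) and (5.5), some $b\in\mathcal F_n$ has $\|q_{b,\hat\theta}-q_a\|_\sharp\lesssim\delta$. The minimizing property and (5.5) then give $\|q_{\tilde a_n}-q_a\|_\sharp\lesssim\delta$.

We use Proposition 4.5(c) below frequency $k$ and the $H^\alpha$ bound above it. This shows that, for a constant $C$,
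$$
\sup_{a\in\mathcal F^\alpha_M}\mathbb P_a\big(\|\tilde a_n-a\|_{L^2}>C(n\ell(n))^{-\alpha/(2\alpha+2+d)}\big)\to0\qquad\text{as }n\to\infty.\tag{5.6}
$$

Finally, let $\hat n$ be the largest power of two with $2\hat n<K_N$, and set $\hat a_N=\tilde a_{\hat n}$. If $K_N$ is too small for this construction, set $\hat a_N=I$. By Lemma 3.2(iii), for each fixed $\epsilon>0$ and all large $N$,
$$
\Pr\big(\epsilon N^\theta\le\hat n\le N^\theta/\epsilon\big)\ge1-C\epsilon.
$$
The number of powers of two in this range is bounded independently of $N$. For each of them, the radius in (5.6) is at most $C_\epsilon\varepsilon_N$. A union bound completes the proof. $\square$

*Proof of Theorem 2.4.* Take a nonzero $\psi_0\in C_c^\infty(\{|x|<1\})$ and put $\psi=\Delta^2\psi_0$. In the scalar case, let $\Psi=\psi I$. In the tensor case, let $\Psi$ be the Airy stress field
$$
\Psi_{11}=\partial_2^2\psi,\qquad\Psi_{22}=\partial_1^2\psi,\qquad\Psi_{12}=\Psi_{21}=-\partial_1\partial_2\psi,
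$$
with all other entries zero. Then $\Psi\neq0$, and in the tensor case $\nabla\cdot\Psi=0$.

For large $k$, choose $J\simeq k^d$ disjoint balls of radius $1/k$ in $\mathcal K$, with centers $x_i$. For $\beta\in\{0,1\}^J$ and a small $\kappa>0$, put
$$
a_\beta=I+h_\beta,\qquad h_\beta(x)=\kappa k^{-\alpha}\sum_{i=1}^J\beta_i\Psi(k(x-x_i)).
$$
We have $\|h_\beta\|_{H^\alpha}\lesssim\kappa$, so $a_\beta\in\mathcal F^\alpha_M$ when $\kappa$ is small. Three integrations by parts show that $[h_\beta]_k\lesssim\kappa k^{-\alpha}$.

By the Varshamov–Gilbert bound [Tsy09, Lemma 2.9], there is a set of at least $2^{J/8}$ vectors $\beta$ with mutual Hamming distances at least $J/8$. The corresponding coefficients are more than $2c\kappa k^{-\alpha}$ apart in $L^2$, for some $c>0$. Fano's inequality gives, with maxima over this set,
$$
\inf_{\hat a_N}\max_\beta\mathbb P_{a_\beta}\big(\|\hat a_N-a_\beta\|_{L^2}>c\kappa k^{-\alpha}\big)\ge1-\frac{\max_\beta\mathrm{KL}(\mathbb P^N_{a_\beta},\mathbb P^N_I)+\log2}{(J/8)\log2}.\tag{5.7}
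$$

For $\theta<1$, take $k=(N^\theta\ell(N))^{1/(2\alpha+2+d)}$, so that $k^{-\alpha}=\varepsilon_N$. Apply Proposition 4.2, in its divergence-free form in the tensor case. It gives
$$
\mathrm{KL}(\mathbb P^N_{a_\beta},\mathbb P^N_I)\lesssim\kappa^2N^\theta k^{-2\alpha-2}\ell(k)\simeq\kappa^2k^d .
$$

For $\theta=1$ in the tensor case, take $k=N^{1/(2\alpha+4+d)}$. The data now form a Markov chain with transition density $p_1^a\simeq1$. Lemma 4.1 with $\iota=2$ gives
$$
\mathrm{KL}(\mathbb P^N_{a_\beta},\mathbb P^N_I)\lesssim N\|p_1^{a_\beta}-p_1^I\|_\infty^2\lesssim\kappa^2Nk^{-2\alpha-4}=\kappa^2k^d .
$$

In both cases, the right side of (5.7) is at least $1-C\kappa^2-o(1)$. Choosing $\kappa$ small completes the proof. $\square$

## 6. Conclusions

We have determined how accurately a smooth medium, known near the boundary, can be recovered from one subdiffusing particle observed at a fixed frame rate. Trapping reduces the effective sample size from $N$ to $N^\theta$. The limited smoothing of the equation works in the opposite direction: up to a logarithm in dimension two, it makes the recovery of a full diffusion tensor ill-posed of degree one. For an ordinary diffusion the degree is at least two. When $\theta>(2\alpha+2+d)/(2\alpha+4+d)$, the second effect dominates, so memory does not inherently lead to slower contraction.

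Our results assume exact positions and known smoothness. Localization error would blur the short moves that produce the gain, and would require a separate analysis. We do not know whether the small logarithmic loss in the tensor case of Theorem 2.2 is necessary for the prior (2.3). The Bernstein–von Mises question raised in [KW25] also remains open for trajectory data.
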